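# A Gaussian Escape Theorem for Spatially Coupled Matrices and its Applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spatially coupled Gaussian matrices allow message passing to recover a signal from the information-theoretically minimal number of measurements. Kudekar and Pfister asked in 2010 whether convex decoders, such as basis pursuit and the Lasso, also benefit from coupling. We show that for Gaussian ensembles they do not. Using the comparison of Gaussian processes of Akhtiamov et al., we extend Gordon's escape theorem to matrices whose $N$ columns form $o(N/\log N)$ blocks with arbitrary covariances. The extension gives an exact phase transition, described by a Hall-type rank condition. It also implies that, for every prior with a finite second moment, no coupling pattern, convex loss or blockwise symmetric convex penalty lowers the best threshold attainable with an i.i.d. matrix. In noise, coupling does no more for the risk of the Lasso than splitting the signal into separately measured parts.

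## I. Introduction and Motivation

Let $G_\ell\in\mathbb R^{n\times N_\ell}$, $\ell=1,\dots,q$, be independent matrices with i.i.d. $\mathcal N(0,1)$ entries. Let $\Sigma_1,\dots,\Sigma_q$ be nonzero positive semi-definite $n\times n$ matrices, and put $B_\ell=\Sigma_\ell^{1/2}$ and $N=\sum_\ell N_\ell$. We call
$$A=[A_1|\cdots|A_q]\in\mathbb R^{n\times N},\qquad A_\ell=B_\ell G_\ell, \tag{1}$$
a *coupled design*. Diagonal $\Sigma_\ell$ give all Gaussian matrices with a block variance profile, including the band-diagonal *spatially coupled* matrices of [11, 16].

Suppose that $x$ has i.i.d. entries and that $Ax$ is observed. With a suitable spatially coupled matrix, approximate message passing (AMP) attains vanishing error once $n/N$ exceeds the upper Rényi information dimension of the prior [11, Corollary 1.8]. If a tenth of the entries are Gaussian and the rest are zero, about $0.1N$ measurements suffice. Basis pursuit with an i.i.d. matrix needs about $0.33N$ [12].

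When Kudekar and Pfister [17] introduced coupling into compressed sensing, they asked whether decoders based on convex relaxation would gain from it too. Their simulations, on sparse matrices, showed little gain. To our knowledge no theorem has excluded a gain from a better pattern, loss or penalty. The difficulty is that the bound must hold for all $\Sigma_\ell$, which may be singular and of very different scales.

In this paper we settle the question for all designs (1) with $q=o(N/\log N)$. Our starting point is the observation of Akhtiamov, Bosch, Ghane, Varma and Hassibi [1] that the two processes
$$\sum_{\ell}\Big[\beta_\ell^TG_\ell\alpha_\ell+\gamma_\ell\|\alpha_\ell\|\|\beta_\ell\|\Big]
\quad\text{and}\quad
\sum_{\ell}\Big[\|\beta_\ell\|g_\ell^T\alpha_\ell+\|\alpha_\ell\|h_\ell^T\beta_\ell\Big] \tag{2}$$
can be compared even if all the $\alpha_\ell$ are nonlinear functions of one shared variable. Here $\gamma_\ell,g_\ell,h_\ell$ are independent and standard Gaussian. We take the shared variable to be the *dual* vector $y$ of a convex program, and choose
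$$\alpha_\ell(y)=B_\ell y/\|B_\ell y\|.$$
This normalization removes the scales. We then show that the auxiliary problem depends on the covariances, to leading order, only through a rank.

Section IV states the resulting escape theorem. Section V applies it to exact recovery, to the threshold of general convex decoders, and to the risk of the Lasso. The proofs are in the appendices.

## II. Related works

For i.i.d. Gaussian matrices, the phase transition of convex recovery is located by [2, 10, 12], and for demixing by [18]. Celentano and Montanari [9] bound from below the error of symmetric convex penalties with i.i.d. designs. Tan, Yang and Rush [22] treat right-rotationally invariant designs. Spatially coupled matrices belong to neither class.

State evolution for coupled matrices is proved in [15], and [1] gives asymptotic formulas for given covariances. Neither optimizes over designs and convex decoders. In coding theory, Bazzi, Ghazi and Urbanke [5] prove, under a condition on the error probability, that a coupled LDPC ensemble and its tail-biting version have the same linear programming threshold. Remarks 1 and 2 compare our results with the closest of these works.

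## III. Preliminaries

We write $\|\cdot\|$ for the Euclidean or operator norm, and $u_\ell$ for the $\ell$-th block of $u\in\mathbb R^N$. The index $j$ refers to single coordinates. For nonempty $T\subset[q]$, put
$$r(T)=\operatorname{rank}\sum_{\ell\in T}\Sigma_\ell,\qquad r=r([q]),\qquad \Delta_k=\sqrt{k\log(2nq)}.$$
A 1-Lipschitz function of a standard Gaussian vector is sub-Gaussian about its mean with variance factor 1, and has variance at most 1 [8]. We refer to this as Gaussian concentration.

### A. The comparison inequality for independent blocks

**Theorem 1** (Gordon [13]; Akhtiamov et al. [1]). *Let $\alpha_\ell(i)$, $\beta_\ell(i,i')$ and $\psi(i,i')$ be bounded functions on nonempty index sets, with the Gaussian variables in (2) of matching sizes. Let $\Phi$ and $\phi$ be the values of $\inf_i\sup_{i'}$ of $\psi$ plus the first and the second process in (2), respectively. Then $\mathbb P(\Phi<c)\le\mathbb P(\phi<c)$ for every $c$. In particular, $\mathbb E\Phi\ge\mathbb E\phi$.*

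Indeed, as computed in [1], the covariance of the first process minus that of the second is
$$\sum_\ell(\|\alpha_\ell\|\|\tilde\alpha_\ell\|-\alpha_\ell^T\tilde\alpha_\ell)(\|\beta_\ell\|\|\tilde\beta_\ell\|-\beta_\ell^T\tilde\beta_\ell).$$
This is nonnegative, and it vanishes when the outer indices agree, even if $\beta_\ell$ depends on both indices. These are the hypotheses of Gordon's inequality for finite index sets. Rounding $\alpha,\beta,\psi$ to finer and finer grids gives the general case.

### B. The standard escape theorem

The *statistical dimension* of a closed convex cone $C$ with polar $C^\circ$ is
$$d=\mathbb E\|\Pi_Ch\|^2=\mathbb E\operatorname{dist}(h,C^\circ)^2,$$
where $h$ is standard Gaussian. The kernel of an i.i.d. Gaussian matrix with $n$ rows is likely to meet $C$ only at the origin if $\sqrt n-\sqrt d$ is large, and unlikely to do so if $\sqrt d-\sqrt n$ is large [2, 14].

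### C. Convex decoders

Let $x$ be independent of $A$, with i.i.d. entries drawn from a law $\pi$ that has a finite second moment. Let $X\sim\pi$ and $Z\sim\mathcal N(0,1)$ be independent. A *convex decoder* returns the minimizer of smallest Euclidean norm of
$$L(Au)+f(u). \tag{3}$$
Here $L$ and $f$ are proper closed convex functions for which (3) attains a finite minimum, and $f$ is invariant under permutations of the coordinates within each block. Both functions may depend on $A$, on the observations, and even on $x$. Some tie-breaking rule is necessary, because with $f=0$ the signal itself is a minimizer.

This class contains basis pursuit, the Lasso, the elastic net, SLOPE and box constraints, with block-dependent and data-dependent parameters. It depends on $A$ only through its row space. Rows that read a block directly are therefore covered, since they can be replaced by a square Gaussian block.

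The relevant thresholds are
$$\delta_{\rm cvx}(\pi)=\inf_{\varphi:\mathbb R\to\mathbb R\ \text{convex}}\mathbb E\operatorname{dist}(Z,\partial\varphi(X))^2$$
and the Donoho–Tanner curve
$$\delta_{\rm DT}(\varepsilon)=\inf_{\lambda\ge0}\Big\{\varepsilon(1+\lambda^2)+(1-\varepsilon)\mathbb E(|Z|-\lambda)_+^2\Big\}. \tag{4}$$

The optimality condition for (3) asks for a single $y$ such that $(G_\ell^TB_\ell y)_\ell$ is a subgradient of $f$. The standard escape theorem does not apply to this vector, since each $G_\ell$ acts on a different image of $y$. Applying it block by block would allow each block to use all $n$ measurements, which loses a factor of $q$.

### D. The Lasso in noise

Let $b=Ax+\sigma e$, where $\sigma>0$ and $e\sim\mathcal N(0,I_n)$ is independent of $(A,x)$. We allow weights on both the measurements and the blocks:
$$\hat x\in\arg\min_u\ \tfrac12\|W(b-Au)\|^2+\sum_\ell\lambda_\ell\|u_\ell\|_1. \tag{5}$$
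Let $\eta(u;\theta)=\operatorname{sign}(u)(|u|-\theta)_+$, and define
$$R(\tau)=\min_{\theta\in[0,\infty]}\mathbb E(\eta(X+\tau Z;\theta)-X)^2,\qquad
m_{\rm iid}(\delta)=\inf\Big\{m>0:R\big(\sqrt{\sigma^2+m/\delta}\big)\le m\Big\}.$$
Then $m_{\rm iid}(\delta)$ is the limiting error per coordinate of the optimally tuned Lasso when $A$ has i.i.d. $\mathcal N(0,1/n)$ entries and $n/N\to\delta$ [4, 19]. Block-diagonal matrices, which involve no coupling, can therefore approach
$$m_*(\delta)=\inf\Big\{\sum_i\nu_i\,m_{\rm iid}(\delta_i):\ \sum_i\nu_i\delta_i\le\delta\Big\},$$
where $\nu$ ranges over finite probability vectors and $\delta_i>0$. We use [4, 19] only for this interpretation.

## IV. Main results

For $t\in(0,\infty)^q$, consider the $r$-dimensional subspace
$$E_t=\{(t_1B_1y,\dots,t_qB_qy):y\in\mathbb R^n\}\subset\mathbb R^{nq}.$$
Let $P_t$ be the orthogonal projector onto $E_t$, and let $p_\ell(t)$ be the trace of its $\ell$-th diagonal block. Although $t$ ranges over an unbounded set, this family of subspaces is small.

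**Lemma 1.** *For all $t,t'$ we have $\|P_t-P_{t'}\|\le q\,\|p(t)-p(t')\|_1^{1/2}$. Consequently, for $g\sim\mathcal N(0,I_{nq})$,*
$$\mathbb E\sup_t\big|\|P_tg\|-\sqrt r\big|\le2+3\Delta_q.$$

Let $\mathcal A$ be the closure of $\{(B_\ell y/\|B_\ell y\|)_\ell:B_\ell y\ne0\text{ for all }\ell\}$. Define the *normalized row space*
$$\mathcal Z=\{(G_\ell^T\alpha_\ell)_\ell:\alpha\in\mathcal A\}\subset\mathbb R^N.$$
For every $y\in\mathbb R^n$ there is a $z\in\mathcal Z$ such that
$$A_\ell^Ty=\|B_\ell y\|\,z_\ell\quad\text{for all }\ell. \tag{6}$$
If some $B_\ell y$ vanishes, this follows by approaching $y$ along a direction that lies in none of the kernels of the $B_\ell$.

Theorem 1 and Lemma 1 lead to our main theorem.

**Theorem 2** (Escape theorem for coupled designs). *Let $A$ be as in (1), let $h\sim\mathcal N(0,I_N)$, and let $s\ge0$.*

1. *For every nonempty $S\subset\mathbb R^N$,*
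$$\mathbb P\Big(\operatorname{dist}(\mathcal Z,S)\le\mathbb E\operatorname{dist}(h,S)-\sqrt r-7\Delta_q-s\Big)\le e^{-s^2/2}.$$

*Now let $C_\ell\subset\mathbb R^{N_\ell}$ be closed convex cones, none of them a subspace, with statistical dimensions $d_\ell$. Put $C=C_1\times\dots\times C_q$ and $d(T)=\sum_{\ell\in T}d_\ell$. Call $y$ a certificate if $A_\ell^Ty\in C_\ell^\circ\setminus\{0\}$ for every $\ell$.*

2. *Suppose that $\sqrt{r(T)}\ge\sqrt{d(T)}+9\Delta_{|T|}+s$ for every nonempty $T$. Then, with probability at least $1-e^{-s^2/2}$, we have $\ker A\cap C=\{0\}$ and a certificate exists.*

3. *Suppose that $\sqrt{r(T)}\le\sqrt{d(T)}-9\Delta_{|T|}-s$ for some nonempty $T$. Then, with probability at least $1-e^{-s^2/2}$, we have $\ker A\cap C\ne\{0\}$ and no certificate exists.*

Part 1 says that the normalized row space cannot reach a set whose distance from a typical Gaussian vector is much larger than $\sqrt n$. An i.i.d. matrix has the same limitation. The set need not be convex, and the bound involves no condition number. Parts 2 and 3 say that a product of cones is avoided essentially when every group of blocks has rank larger than its total statistical dimension.

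**Remark 1.** For $q=1$, Theorem 2 reduces to the results of [2, 14], up to the logarithm. For equal covariances, the condition becomes $r>\sum_\ell d_\ell$, as in [18]. In general it has the form of the transversal conditions of Hall and Rado [20], with statistical dimensions in place of cardinalities. The map $t\mapsto p(t)$ is familiar from the scaling arguments of Barthe [3] and Forster [7]. We use it to index a net, rather than to select one scaling.

## V. Applications

### A. Exact recovery

Fix $x$ and convex functions $f_\ell:\mathbb R^{N_\ell}\to\mathbb R$ such that $x_\ell$ does not minimize $f_\ell$. No symmetry is needed here. Let $C_\ell$ be the closed descent cone of $f_\ell$ at $x_\ell$.

**Corollary 1.** *Each of the following holds with probability at least $1-e^{-s^2/2}$.*

1. *Under the hypothesis of Theorem 2(2), $x$ is the only $u$ with $Au=Ax$ and $f_\ell(u_\ell)\le f_\ell(x_\ell)$ for all $\ell$. Moreover, for some positive weights $\lambda_\ell$, it minimizes $\sum_\ell\lambda_\ell f_\ell(u_\ell)$ subject to $Au=Ax$.*
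2. *Under the hypothesis of Theorem 2(3), there are no positive weights for which $x$ is such a minimizer.*

For a variance profile, $r(T)$ is the number of rows that touch a block in $T$. The transition therefore depends only on the zero pattern of the profile. Taking $T=[q]$ shows that no pattern succeeds with substantially fewer than $\sum_\ell d_\ell$ rows, a number that already suffices to leading order for an i.i.d. matrix.

### B. The threshold of convex decoders

The guarantee for AMP in [11] concerns vanishing mean squared error. A full answer must therefore exclude approximate recovery as well.

**Theorem 3** (Coupling does not lower the convex threshold). *Let $N\to\infty$ with $n/N\to\delta$ and $q\log N=o(N)$. The block sizes and covariances are otherwise arbitrary.*

1. *If $\delta<\delta_{\rm cvx}(\pi)$, there is a $c>0$, depending only on $\pi$ and $\delta$, such that with probability tending to one all convex decoders simultaneously satisfy*
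$$\|\hat x-x\|^2\ge cN.$$
2. *If $\delta<\delta_{\rm DT}(\mathbb P(X\ne0))$, the same conclusion holds for all minimizers of (3) with $f(u)=\sum_\ell\lambda_\ell\|u_\ell\|_1$. Here the $\lambda_\ell>0$ are arbitrary, and $L$ is any finite convex function or the indicator of a point in the range of $A$.*
3. *Conversely, suppose that $\delta>\delta_{\rm cvx}(\pi)$ and that $\pi$ is not a point mass. Then there is a convex $\varphi$ such that, for i.i.d. Gaussian $A$, the unique minimizer of $\sum_j\varphi(u_j)$ subject to $Au=Ax$ is $x$ with probability tending to one.*

Part 3 is a standard consequence of [10]. We include it to show that part 1 is sharp.

**Corollary 2.** *Let $X$ be zero with probability $1-\varepsilon$, and otherwise be drawn from a symmetric law without atoms. Then $\delta_{\rm cvx}(\pi)=\delta_{\rm DT}(\varepsilon)$. Thus no convex decoder, on any design allowed in Theorem 3, has a lower threshold than basis pursuit on an i.i.d. matrix.*

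For Bernoulli–Gaussian signals this gives a separation throughout $\varepsilon<\delta<\delta_{\rm DT}(\varepsilon)$. In that range, AMP has vanishing error on the matrices of [11], while the error of every convex decoder stays above a constant that does not depend on the coupling.

**Remark 2.** For i.i.d. designs and squared loss, the lower bound of [9] is designed to be sharp in value. It is proved for deterministic penalties that satisfy a bounded width condition. We do not claim that our constant $c$ is sharp. Theorem 3 is sharp in the threshold, and it is uniform over coupled designs, losses and data-dependent penalties.

### C. The risk of the Lasso

For the Lasso we can also determine the best error that any coupling can give.

**Theorem 4** (Lasso risk). *Fix $q$, $K$, $\sigma>0$ and $\lambda_1,\dots,\lambda_q>0$, and assume that $\mathbb P(X\ne0)>0$. Let $n/N\to\delta\in(0,\infty)$ and $N_\ell/N\to\nu_\ell>0$. Suppose that $\operatorname{tr}\Sigma_\ell=1$ and $\|\Sigma_\ell\|\le K/N$, and that $W\in\mathbb R^{n\times n}$ is deterministic with $\|W\|\le K$. Then, for each $m<m_*(\delta)$, with probability tending to one every solution of (5) satisfies*
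$$\|\hat x-x\|^2\ge mN.$$

Block-diagonal matrices with i.i.d. blocks satisfy these hypotheses. Hence $m_*(\delta)$ is exactly the infimum of the limiting risk over all such designs and weights.

## VI. Conclusion and future work

We extended the escape theorem to Gaussian matrices with heterogeneous column blocks. It follows that spatial coupling lowers neither the threshold of convex decoders nor the best risk of the Lasso. Our proofs need Gaussian entries and blocks whose average size grows faster than $\log N$. They cover the ensembles of [11, 16], but not the bounded-degree sparse matrices simulated in [17], for which the question remains open. Penalties that are neither separable across blocks nor symmetric within them also remain to be treated.

## Appendix A. Proof of Theorem 2

We first prove the theorem assuming Lemma 1. Since $\Delta_k\ge\sqrt{k\log2}$,
$$\sqrt k+2+3\Delta_k\le7\Delta_k,\qquad 1<2\Delta_k. \tag{7}$$
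Lemma 1 and part 1 also apply to any subfamily $T$ of the blocks, with $r(T)$ and $\Delta_{|T|}$ in place of $r$ and $\Delta_q$.

**1.** Suppose first that $S$ is bounded. Then
$$\operatorname{dist}(\mathcal Z,S)=\inf_{\alpha\in\mathcal A,\ \zeta\in S}\ \sup_{\|v\|=1}\ \sum_\ell v_\ell^TG_\ell^T\alpha_\ell-v^T\zeta.$$
Apply Theorem 1 with $\beta_\ell=v_\ell$. Each $\alpha_\ell$ is a unit vector, so the $\gamma$-terms are at most $\|\gamma\|$. Hence
$$\mathbb E\operatorname{dist}(\mathcal Z,S)+\sqrt q\ \ge\ \mathbb E\inf_{\alpha,\zeta}\sup_{\|v\|=1}\Big[\sum_\ell\|v_\ell\|g_\ell^T\alpha_\ell+v^T(h-\zeta)\Big].$$
The vector $(\|v_\ell\|\alpha_\ell)_\ell$ is a limit of unit vectors in $\bigcup_tE_t$. The sum inside the brackets is therefore at least $-\sup_t\|P_tg\|$. Lemma 1 and (7) give
$$\mathbb E\operatorname{dist}(\mathcal Z,S)\ge\mathbb E\operatorname{dist}(h,S)-\sqrt r-7\Delta_q.$$
For unbounded $S$, intersect with growing balls and use dominated convergence. Finally, $\operatorname{dist}(\mathcal Z,S)$ is 1-Lipschitz in $(G_1,\dots,G_q)$ for the Frobenius norm, so Gaussian concentration proves part 1.

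Before parts 2 and 3, we note that *if $\ker A\cap C=\{0\}$, then a certificate exists.* In that case the convex cone $\operatorname{range}(A^T)+C^\circ$ has polar $\{0\}$, so it equals $\mathbb R^N$. Since $C_\ell^\circ$ is not a subspace, we can pick $\zeta_\ell\in C_\ell^\circ$ with $-\zeta_\ell\notin C_\ell^\circ$. Write $-\zeta=-A^Ty+\zeta'$ with $\zeta'\in C^\circ$. Then $A_\ell^Ty=\zeta_\ell+\zeta'_\ell$ is a nonzero element of $C_\ell^\circ$.

**2.** Fix a nonempty $T$, and form $E_t$ and $P_t$ from the blocks in $T$. Define
$$\rho_T=\inf_{t,\omega}\big\|P_t(G_\ell\omega_\ell)_{\ell\in T}\big\|=\inf_{t,\omega}\ \sup_{\beta\in E_t,\ \|\beta\|=1}\ \sum_{\ell\in T}\beta_\ell^TG_\ell\omega_\ell,$$
where each $\omega_\ell$ ranges over the unit vectors of $C_\ell$.

Suppose that $w\in\ker A\cap C$ has $T$ as its set of nonzero blocks. Take $t_\ell=\|w_\ell\|$ and $\omega_\ell=w_\ell/t_\ell$. Then $\sum_{\ell\in T}(t_\ell B_\ell y)^TG_\ell\omega_\ell=y^TAw=0$ for all $y$, so $\rho_T=0$.

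The auxiliary objective for $\rho_T$ is $g^T\beta+\sum_\ell\|\beta_\ell\|h_\ell^T\omega_\ell$. By Cauchy–Schwarz, its supremum over $\beta$ is at least
$$\|P_tg\|-\Big(\sum_{\ell\in T}\|\Pi_{C_\ell}(-h_\ell)\|^2\Big)^{1/2}.$$
Theorem 1, Lemma 1 and (7) now yield
$$\mathbb E\rho_T\ge\sqrt{r(T)}-\sqrt{d(T)}-7\Delta_{|T|}\ge2\Delta_{|T|}+s.$$
Since $\rho_T$ is 1-Lipschitz in the matrices, $\mathbb P(\rho_T=0)\le e^{-s^2/2}(2q)^{-2|T|}$. The sum over nonempty $T$ is at most $e^{-s^2/2}$, because $(1+\frac1{4q^2})^q-1<1$. This proves part 2.

**3.** Apply part 1 to the blocks in $T$, with $S=\prod_{\ell\in T}C_\ell^\circ$. The variable $\operatorname{dist}(h,S)$ has second moment $d(T)$ and variance at most 1, so its mean is at least $\sqrt{d(T)}-1$. By (7), the normalized row space of these blocks misses $S$ with probability at least $1-e^{-s^2/2}$. On that event (6) excludes a certificate, and hence $\ker A\cap C\ne\{0\}$. ∎

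**Proof of Lemma 1.** Restrict $y$ to the range of $\sum_\ell\Sigma_\ell$. On that space $M_t=\sum_\ell t_\ell^2\Sigma_\ell$ is positive definite, and
$$p_\ell(t)=t_\ell^2\operatorname{tr}(\Sigma_\ell M_t^{-1}),\qquad\sum_\ell p_\ell(t)=r.$$
Thus $p_\ell$ is nonincreasing in $t_k$ for $k\neq\ell$. Also, $P_t$ is unchanged when all the $t_\ell$ are multiplied by the same number. Write $p(T)=\sum_{\ell\in T}p_\ell$. A *move on $T$* multiplies the $t_\ell$ with $\ell\in T$ by a common factor of at least 1.

Consider one move. Choose a basis $y_1,\dots,y_r$ that is orthonormal for $M_t$ and orthogonal for $\sum_{\ell\in T}t_\ell^2\Sigma_\ell$. Its image is an orthonormal basis of $E_t$. Split each image vector into its part on $T$ and its part off $T$. All these parts are mutually orthogonal.

Let $\sin\theta_i$ be the norm of the $i$-th part on $T$. The move turns the $i$-th vector, within the span of its two parts, to an angle $\theta_i'\in[\theta_i,\pi/2]$. So the projectors before and after the move satisfy
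$$\|P'-P\|^2=\max_i\sin^2(\theta_i'-\theta_i)\le\sum_i(\sin^2\theta_i'-\sin^2\theta_i)=p'(T)-p(T). \tag{8}$$
The inequality uses $\sin^2\theta'-\sin^2\theta=\sin(\theta'-\theta)\sin(\theta'+\theta)$ and $\sin(\theta'+\theta)\ge\sin(\theta'-\theta)\ge0$.

For general $t,t'$, sort the ratios $t'_\ell/t_\ell$. Up to a common factor, $t'$ is obtained from $t$ by $q-1$ moves on nested sets $T_1\subset\dots\subset T_{q-1}$. No move on $T_i$ decreases $p(T_k)$:

- If $T_i\subset T_k$, then no $p_\ell$ with $\ell\notin T_k$ increases.
- If $T_i\supset T_k$, the move is equivalent to decreasing the coordinates outside $T_i$, so no $p_\ell$ with $\ell\in T_k$ decreases.

The increase of $p(T_k)$ during the $k$-th move is therefore at most its total increase, which is at most $\|p(t')-p(t)\|_1$. Summing the square roots of (8) proves the first claim.

Divide $[0,n]^q$ into $(n^2q^4)^q$ cubes of side $1/(nq^4)$. Choose one $t$ for each cube that meets the range of $p$. Every $P_t$ is then within $(nq)^{-1/2}$ of a chosen projector, which changes $\|P_tg\|$ by at most $\|g\|/\sqrt{nq}$. This error has mean at most 1.

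For each chosen $P$, Gaussian concentration gives $|\mathbb E\|Pg\|-\sqrt r|\le1$. It also bounds the expected maximum of $|\|Pg\|-\mathbb E\|Pg\||$ over the chosen projectors by
$$\sqrt{2\log\big(2(n^2q^4)^q\big)}\le3\Delta_q.$$
Adding the three errors proves the second claim. ∎

## Appendix B. Applications

### A. Proof of Corollary 1

The polar of $C_\ell$ is $\bigcup_{\lambda\ge0}\lambda\,\partial f_\ell(x_\ell)$ [21, Section 23]. It is not a subspace, because $\partial f_\ell(x_\ell)$ is nonempty, convex and does not contain 0. A certificate is thus a $y$ with $A_\ell^Ty\in\lambda_\ell\partial f_\ell(x_\ell)$ for some $\lambda_\ell>0$. This is exactly the optimality condition of the weighted program. Also, any $u$ satisfying the constraints in part 1 has $u-x\in\ker A\cap C$. Both claims now follow from Theorem 2. ∎

### B. Proof of Theorem 3

A set $\Gamma\subset\mathbb R^2$ is *monotone* if $(u-u')(v-v')\ge0$ for any two of its points. For part 1, let $\mathcal G$ be the family of nonempty closed monotone sets. For part 2, let $\mathcal G$ consist of the graphs $\Gamma_\lambda$ of $\lambda\,\partial|\cdot|$ for $\lambda\ge0$, together with $\Gamma_\infty=\{0\}\times\mathbb R$. Call $u,z\in\mathbb R^N$ *compatible* if, in each block, all the points $(u_j,z_j)$ lie in one member of $\mathcal G$.

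**Step 1: every output is a limit of vectors compatible with points of $\mathcal Z$.**

For part 2, optimality gives a $y$ with $A_\ell^Ty\in\lambda_\ell\partial\|\hat x_\ell\|_1$. Take $z$ from (6). If $B_\ell y\ne0$, block $\ell$ lies in $\Gamma_{\lambda_\ell/\|B_\ell y\|}$. Otherwise $\hat x_\ell=0$, and the block lies in $\Gamma_\infty$.

For part 1, let $L_\mu$ be the Moreau envelope of $L$, and let $u$ minimize
$$L_\mu(Au)+f(u)+\kappa\|u\|^2.$$
As $\mu\downarrow0$, these closed strongly convex objectives increase to the one with $L$ in place of $L_\mu$, so their minimizers converge to its minimizer. As $\kappa\downarrow0$, that minimizer converges to the minimum-norm minimizer of (3). It is therefore enough to treat $u$.

Since $L_\mu$ is differentiable, $\zeta=A^Ty-2\kappa u$ belongs to $\partial f(u)$ for some $y$. Let $j,j'$ be in the same block. Exchanging $u_j$ and $u_{j'}$ preserves $f$, so the subgradient inequality gives $(u_j-u_{j'})(\zeta_j-\zeta_{j'})\ge0$. Hence
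$$(u_j-u_{j'})\big((A^Ty)_j-(A^Ty)_{j'}\big)\ge2\kappa(u_j-u_{j'})^2.$$
Take $z$ from (6). If $B_\ell y\ne0$, the points $(u_j,z_j)$ of block $\ell$ form a monotone set. If $B_\ell y=0$, then $u_\ell$ is constant, and they again form a monotone set.

**Step 2: a scalar inequality.** Define
$$D(\tau)=\inf_{\Gamma\in\mathcal G}\mathbb E\min_{(u,v)\in\Gamma}\big[(u-X)^2+\tau^2(v-Z)^2\big].$$
We claim that $D(\tau)>\delta\tau^2$ for some $\tau>0$.

If not, taking $\tau=1/i$ gives sets $\Gamma^{(i)}\in\mathcal G$ and random points $(U_i,V_i)\in\Gamma^{(i)}$ such that
$$i^2\,\mathbb E(U_i-X)^2+\mathbb E(V_i-Z)^2\le\delta+1/i.$$
By tightness, $(X,Z,U_i,V_i)$ converges in law along a subsequence to some $(X,Z,X,V)$, and $\mathbb E(V-Z)^2\le\delta$. Every point in the support of $(X,V)$ is a limit of points of the $\Gamma^{(i)}$ along this subsequence.

In part 1, the support is therefore monotone. Clipping $V$ to $[-M,M]$ preserves monotonicity. A monotone set with bounded second coordinate lies in the graph of $\partial\varphi$ for a finite convex $\varphi$. Letting $M\to\infty$ gives $\mathbb E(V-Z)^2\ge\delta_{\rm cvx}(\pi)$, a contradiction.

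In part 2, pass to a further subsequence along which the parameters of $\Gamma^{(i)}$ converge to some $\lambda\in[0,\infty]$. The support then lies in $\Gamma_\lambda$. The hypothesis forces $\varepsilon=\mathbb P(X\neq0)>0$, so $\lambda$ is finite. Thus
$$\mathbb E(V-Z)^2\ge\mathbb E\operatorname{dist}(Z,\lambda\,\partial|X|)^2\ge\delta_{\rm DT}(\varepsilon),$$
which is again a contradiction.

**Step 3: applying the escape theorem.** Fix $\tau$ as in Step 2, and put $c=(D(\tau)-\delta\tau^2)/3$. Let $S(x)$ be the set of $z$ that are compatible with some $u$ satisfying $\|u-x\|^2\le cN$.

Let $\mu_\ell$ be the empirical law of the pairs $(x_j,h_j)$ in block $\ell$, and let $\mathcal W_\ell$ be its quadratic Wasserstein distance from the law of $(X,Z)$. The square root of the minimum defining $D$ is a $\max(1,\tau)$-Lipschitz function of $(X,Z)$, whatever $\Gamma$ is. By the triangle inequality, first within blocks and then across them, every compatible pair satisfies
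$$\big(\|u-x\|^2+\tau^2\|z-h\|^2\big)^{1/2}\ge\sqrt{ND(\tau)}-\max(1,\tau)\Big(\sum_\ell N_\ell\mathcal W_\ell^2\Big)^{1/2}.$$
Since second moments are finite, $\mathbb E\mathcal W_\ell^2$ is a bounded function of $N_\ell$ that tends to zero as $N_\ell\to\infty$. Blocks of size at most $M$ contain at most $qM=o(N)$ coordinates. Hence $\mathbb E\sum_\ell N_\ell\mathcal W_\ell^2=o(N)$, and
$$\operatorname{dist}(h,S(x))^2/N\ge\delta+2c/\tau^2-o_P(1).$$
It follows that, with probability tending to one over $x$,
$$\mathbb E[\operatorname{dist}(h,S(x))\mid x]\ge\sqrt{N(\delta+c/\tau^2)}.$$
Apply Theorem 2(1) conditionally on $x$, with $s=N^{1/4}$; there is nothing to prove if $S(x)$ is empty. Since $r\le n$ and $\Delta_q=o(\sqrt N)$, we get $\mathcal Z\cap S(x)=\emptyset$ with probability tending to one. On this single event, Step 1 gives $\|\hat x-x\|^2\ge cN$ for every decoder. This proves parts 1 and 2.

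**Part 3.** Choose $\varphi$ with $\mathbb E\operatorname{dist}(Z,\partial\varphi(X))^2<\delta$. Adding a small multiple of $u^2$ preserves this inequality and makes $\varphi$ strictly convex. With probability tending to one $x$ is not constant, so it does not minimize $\sum_j\varphi(u_j)$. The statistical dimension of the descent cone is at most $\sum_j\mathbb E_h\operatorname{dist}(h_j,\partial\varphi(x_j))^2$. The law of large numbers and Corollary 1 with $q=1$ complete the proof. ∎

### C. Proof of Corollary 2

The choice $\varphi=\lambda|\cdot|$ gives $\delta_{\rm cvx}\le\delta_{\rm DT}$. For the converse, write $\partial\varphi(0)=[a,a']$, and put $\lambda_-=\max(-a,0)$ and $\lambda_+=\max(a',0)$. On $\{X\ne0\}$, the derivative $\varphi'(X)$ exists almost surely. Its square is at least $\lambda_+^2$ when $X>0$ and at least $\lambda_-^2$ when $X<0$. Therefore
$$\mathbb E\operatorname{dist}(Z,\partial\varphi(X))^2\ge\varepsilon\Big(1+\frac{\lambda_+^2+\lambda_-^2}2\Big)+(1-\varepsilon)\Big(\mathbb E(Z-\lambda_+)_+^2+\mathbb E(Z-\lambda_-)_+^2\Big).$$
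The right side is the average of the objective in (4) at $\lambda_+$ and at $\lambda_-$. ∎

### D. Proof of Theorem 4

Write $f(u)=\sum_\ell\lambda_\ell\|u_\ell\|_1$ and $t_\ell(w)=\|w_\ell\|/\sqrt{N_\ell}$. Suppose that the theorem fails. Then there are an $m'<m_*(\delta)$ and a subsequence along which, with probability bounded below, some solution satisfies
$$t(\hat x-x)\in\mathcal T:=\Big\{t\in\mathbb R_+^q:\sum_\ell\nu_\ell t_\ell^2\le m'\Big\}.$$
We pass to further subsequences freely.

Comparing the objective at $\hat x$ and at $x$ shows that $\|W(b-A\hat x)\|<K_1\sqrt N$ with probability tending to one, for some constant $K_1$. Let $\mathcal V\subset\mathbb R^n$ be the ball of radius $K_1\sqrt N$. On that event, $\hat x-x$ minimizes
$$\mathcal P(w)=\frac1N\max_{v\in\mathcal V}\Big[v^TW(\sigma e-Aw)-\tfrac12\|v\|^2+f(x+w)\Big],$$
because $\mathcal P$ is convex and agrees near $\hat x-x$ with the normalized Lasso objective.

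**Step 1: the limiting objective.** Define the Gaussian vector $\xi_t$ and its covariance $Q_t$ by
$$\xi_t=\sigma e+\sum_\ell\sqrt{N_\ell}\,t_\ell B_\ell g_\ell,\qquad Q_t=\sigma^2I+\sum_\ell N_\ell t_\ell^2\Sigma_\ell.$$
For $t,a\in\mathbb R^q$, put
$$H_N(t,a)=\frac1N\max_{v\in\mathcal V}\Big[v^TW\xi_t-\tfrac12\|v\|^2-\sum_\ell N_\ell a_\ell\|B_\ell W^Tv\|\Big].$$
On $\mathcal V$ we have $\|B_\ell W^Tv\|=O(1)$. Thus $H_N$ is $O(1+\|g\|/\sqrt N)$-Lipschitz in $(t,a)$. For fixed $(t,a)$, it is $O(N^{-1/2})$-Lipschitz in $(e,g)$.

By Arzelà–Ascoli and Gaussian concentration, along a subsequence $\mathbb EH_N\to H$, and $H_N\to H$ in probability, both locally uniformly. The continuous limit $H$ is nonincreasing in each $a_\ell$. It is convex and even in each $t_\ell$, hence nondecreasing for $t_\ell\ge0$.

For scalars $t,a\ge0$, let
$$F(t,a)=\min\{\mathbb E|X+\omega|:\ \|\omega\|_{L^2}\le t,\ \mathbb EZ\omega\ge a\},$$
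where $\omega$ ranges over functions of $(X,Z)$. This is finite exactly when $a\le t$. By weak compactness, the minimum is then attained and $F$ is lower semicontinuous. For $t,a\in\mathbb R_+^q$, set
$$\Psi(t,a)=H(t,a)+\sum_\ell\nu_\ell\lambda_\ell F(t_\ell,a_\ell).$$

**Step 2: $\Psi$ has a global minimizer with $t\in\mathcal T$.** Condition on $(x,e)$, and apply Theorem 1 to $\min_{t(w)\in\mathcal T}\mathcal P(w)$ with $\alpha_\ell=w_\ell$ and $\beta_\ell=B_\ell W^Tv$. After division by $N$, the $\gamma$-terms are uniformly $o_P(1)$. Up to renaming and changing the signs of Gaussian vectors, the auxiliary objective, maximized over $v$, is
$$H_N(t(w),a(w))+f(x+w)/N,\qquad a_\ell(w)=h_\ell^Tw_\ell/N_\ell. \tag{9}$$

Couple a uniform index $j$ of block $\ell$ with $(X,Z)$ so that $(x_j,h_j)$ and $(X,Z)$ are at $L^2$ distance $o_P(1)$. Put $\omega_\ell=\mathbb E[w_j\mid X,Z]$ under this coupling. Uniformly over $t(w)\in\mathcal T$,
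$$\|\omega_\ell\|_{L^2}\le t_\ell(w),\qquad\mathbb EZ\omega_\ell=a_\ell(w)+o_P(1),\qquad\mathbb E|X+\omega_\ell|\le\frac{\|x_\ell+w_\ell\|_1}{N_\ell}+o_P(1).$$
If $\mathbb EZ\omega_\ell<0$, replace $\omega_\ell(X,Z)$ by $\omega_\ell(X,-Z)$. This increases the correlation and preserves the other two quantities. Since $H$ is nonincreasing in $a$, we obtain
$$\min_{t(w)\in\mathcal T}\mathcal P(w)\ge\min_{t\in\mathcal T,\ a\ge0}\Psi(t,a)-o_P(1). \tag{10}$$

Next fix any $(t,a)$ with $\Psi(t,a)<\infty$, and let $\omega_\ell$ attain $F(t_\ell,a_\ell)$. Restrict $w$ to the ball of radius $(1+\max_\ell t_\ell)\sqrt N$, and exchange $\min_w$ and $\max_v$ by the minimax theorem. Apply Theorem 1 to the negative of this value, with $v$ as the outer index.

Up to $o_P(1)$, it follows that $\min_w\mathcal P(w)$ is stochastically dominated by the $\max_v\min_w$ of the auxiliary objective. The latter is at most (9) at any point of the ball. Evaluate (9) at $w_j=\omega_\ell(x_j,h_j)$, which lies in the ball with probability tending to one. The law of large numbers and the monotonicity of $H$ give
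$$\min_w\mathcal P(w)\le\Psi(t,a)+o_P(1). \tag{11}$$
The left sides of (10) and (11) coincide with probability bounded below. This proves the claim. From now on, $(t,a)$ denotes a global minimizer with $t\in\mathcal T$.

**Step 3: a lower bound for each block.** We show that, for $0<\tau<\infty$,
$$\limsup_N\operatorname{tr}(\Sigma_\ell Q_t^{-1})\le\tau^{-2}\quad\Longrightarrow\quad R(\tau)\le t_\ell^2. \tag{12}$$
For $s>0$, define $(t',a')$ by changing only block $\ell$:
$$t'_\ell=t_\ell+s,\qquad a'_\ell=a_\ell+s\,t'_\ell/\tau.$$
The maximizer $v'$ in $H_N(t',a')$ is unique by strong concavity, and it is a function of $\xi_{t'}$. The vector
$$\bar g=\mathbb E[g_\ell\mid\xi_{t'}]=\sqrt{N_\ell}\,t'_\ell B_\ell Q_{t'}^{-1}\xi_{t'}$$
is Gaussian with covariance at most $I$. Since $Q_{t'}\succeq Q_t$,
$$\mathbb E\|\bar g\|^2=N_\ell t_\ell'^2\operatorname{tr}(\Sigma_\ell Q_{t'}^{-1})\le N_\ell t_\ell'^2(\tau^{-2}+o(1)).$$
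Use $v'$ as a competitor in $H_N(t,a)$, and condition on $\xi_{t'}$. This gives
$$\mathbb EH_N(t',a')-\mathbb EH_N(t,a)\le\frac{s\sqrt{N_\ell}}N\,\mathbb E\Big[\|B_\ell W^Tv'\|\big(\|\bar g\|-\sqrt{N_\ell}\,t'_\ell/\tau\big)_+\Big]=o(1),$$
where the last step uses Gaussian concentration. Hence $H(t',a')\le H(t,a)$. By minimality of $(t,a)$,
$$F\big(t_\ell+s,\ a_\ell+s(t_\ell+s)/\tau\big)\ge F_0:=F(t_\ell,a_\ell)\qquad\text{for all }s>0. \tag{13}$$

Let $\omega^0$ attain $F_0$. Let $\omega^1$ be the $L^2$ projection of $\tau Z$ onto the closed convex set
$$\mathcal K=\{\omega:\mathbb E|X+\omega|\le F_0\}.$$
Projection onto an $L^1$ ball is soft thresholding, so $\omega^1=\eta(X+\tau Z;\theta)-X$ for some $\theta\in[0,\infty]$. It suffices to prove that $\|\omega^1\|_{L^2}\le t_\ell$.

Suppose instead that $\|\omega^1\|_{L^2}=t_\ell+2s_0$ with $s_0>0$. Then $\mathcal K$ is not a single point, so $F_0>0$. The projection inequality gives
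$$\tau\,\mathbb EZ(\omega^1-\omega^0)\ge\mathbb E\,\omega^1(\omega^1-\omega^0)\ge2s_0(t_\ell+2s_0).$$
The midpoint $\bar\omega=(\omega^0+\omega^1)/2\in\mathcal K$ therefore satisfies
$$\|\bar\omega\|_{L^2}\le t_\ell+s_0,\qquad\mathbb EZ\bar\omega>a_\ell+s_0(t_\ell+s_0)/\tau.$$
For small $\kappa>0$, the function $(1-\kappa)\bar\omega-\kappa X$ is feasible for the left side of (13) with $s=s_0+\kappa\|X\|_{L^2}$. Its value is at most $(1-\kappa)F_0<F_0$. This contradiction proves (12).

**Step 4: dividing the measurements among the blocks.** Since $Q_t\succeq\sigma^2I$ and $\operatorname{tr}\Sigma_\ell=1$, (12) gives $t_\ell^2\ge R(\sigma)>0$. So the range of
$$M=\sum_\ell N_\ell t_\ell^2\Sigma_\ell$$
contains the range of every $\Sigma_\ell$. Write $M^+$ for the pseudoinverse. Then
$$\sum_\ell N_\ell t_\ell^2\operatorname{tr}(\Sigma_\ell M^+)=\operatorname{rank}M\le n.$$
Along a subsequence, the limits $\delta_\ell=\lim t_\ell^2\operatorname{tr}(\Sigma_\ell M^+)$ therefore exist and satisfy $\sum_\ell\nu_\ell\delta_\ell\le\delta$. They are positive because $\|M\|=O(1)$.

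In an eigenbasis of $M$, the diagonal of $\Sigma_\ell$ is a probability vector supported on the positive eigenvalues. Apply Jensen's inequality to the concave function $u\mapsto u/(1+\sigma^2u)$ at the reciprocals of those eigenvalues:
$$\operatorname{tr}(\Sigma_\ell Q_t^{-1})\le\Big(\sigma^2+\frac1{\operatorname{tr}(\Sigma_\ell M^+)}\Big)^{-1}\longrightarrow\Big(\sigma^2+\frac{t_\ell^2}{\delta_\ell}\Big)^{-1}.$$
By (12), $R\big(\sqrt{\sigma^2+t_\ell^2/\delta_\ell}\big)\le t_\ell^2$, and so $t_\ell^2\ge m_{\rm iid}(\delta_\ell)$. Hence $\sum_\ell\nu_\ell t_\ell^2\ge m_*(\delta)>m'$, which contradicts $t\in\mathcal T$. ∎

The two-sided comparison in Step 2 follows the convex Gaussian min-max argument of [6], in the block form of [1].
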